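\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Derivation of Optimal Allocations for Multi-Trip Route Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the continuous relaxation of the Approximate Ambulance Bus Routing Problem of \c{C}avdar, Geunes, Nie, and Wang. We derive its unique optimal solution, with and without a vehicle capacity, from the sign of a single derivative and one exchange of routes. The derivation also corrects the original characterization, whose printed formula is not optimal for four or more routes. Without a capacity limit, the optimal share of the first route decreases to exactly $\sqrt{3}/2$ as the number of routes grows.
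\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Ambulance Bus Routing, Dynamic Programming, Batch Sizing}

\section{Introduction}
\label{Sec:Intro}

When one vehicle brings a dispersed group of people to a facility, the size of each trip involves a trade-off. Large trips use the vehicle efficiently, but every added pickup delays those already on board. This trade-off matters in disaster response, evacuation, and shuttle services, where a passenger is served only on reaching the destination.

\citet{CGNW}, hereafter CGNW, model this decision as the Approximate Ambulance Bus Routing Problem (AABRP). Their main result describes the optimal solution of its nonconvex continuous relaxation in three parts. Without a capacity limit, the route sizes follow recursively computed proportions (their Proposition~5). The share of the first route converges as the number of routes $k$ grows (their Proposition~6). With a capacity limit, the vehicle runs full until the uncapacitated solution for the remaining individuals fits (their Proposition~7).

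We give a simpler, self-contained proof of all three parts. Once the first route is chosen, what remains is a rescaled copy of the same problem. Each step of an induction therefore involves only the function $\sqrt{x}+c(1-x)^{3/2}$, and the same induction serves both versions of the problem. It yields a recursion in a single number, from which convergence follows in a few lines.

The statement needs one correction. The recursion printed in CGNW has a wrong subscript, so their Proposition~5, read literally, is false for every $k\ge4$. We prove this, and we prove the characterization with that subscript corrected, for all $k$ and all feasible demands and capacities. The limiting share is then $\sqrt3/2\approx0.866025$ instead of the reported $0.867040$.

Section~\ref{Sec:Lit} discusses earlier work, and Section~\ref{Sec:Def} states the model. Section~\ref{Sec:Soln} solves the uncapacitated and capacitated relaxations. Section~\ref{Sec:Comp} compares the corrected constants with the reported ones, and Section~\ref{Sec:Conc} concludes.

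\section{Literature Review}
\label{Sec:Lit}

Two lines of work are relevant. The first supplies the problem, and the second supplies the method.

\emph{Trip and Batch Sizing:} The closest work is CGNW, which builds on the square-root law for tour lengths of \citet{BHH}. The model, the form of the optimal policy, and the solutions for $k\le3$ are theirs, and we know of no other proof of their characterization. They first establish that optimal route sizes are ordered and strictly positive. They then solve the Karush--Kuhn--Tucker (KKT) conditions for the last three routes and extrapolate a recursion in which each ratio of route sizes depends on all previously computed ratios. Their convergence argument uses a monotonicity lemma with numerical estimates, and their capacitated analysis uses a second KKT system. Related questions arise in machine scheduling. \citet{DKR} show that flow time for a single product is minimized by batches of decreasing size, and \citet{MO} treat identical jobs with setup times and bounded batch sizes.

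\emph{Recursive and Exchange Arguments:} Our induction applies the principle of optimality of \citet{Bellman}. Combining this principle with homogeneity, so that a value function is described by one constant, is a classical device; see \citet{BB} for inequalities and \citet{Samuelson} for consumption planning. Our exchange step is an interchange argument in the manner of \citet{Smith}, and CGNW use a similar one in their Proposition~3. Removing full routes one at a time also follows CGNW.

Our contribution is to show that these standard ideas settle the problem without the two KKT systems or the preliminary ordering and positivity results. None of the cited results is assumed in our proofs.

\section{Problem Description}
\label{Sec:Def}

A vehicle with capacity $C$ transports $N$ individuals on $k$ consecutive routes. Route $i$ carries $n_i$ individuals and takes time $\kappa\sqrt{n_i}$. An individual who reaches the facility at time $t$ has satisfaction $a-bt$, where $b,\kappa>0$. Maximizing total satisfaction over real route sizes is then equivalent to
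\begin{align*}
\textbf{[P]}\qquad \text{Min}\quad & F(n)=\sum_{i=1}^k n_i\sum_{j=1}^i\sqrt{n_j}\\
\text{s.t.}\quad & \sum_{i=1}^k n_i=N,\qquad 0\le n_i\le C,\quad i=1,\dots,k.
\end{align*}
We allow any integer $k\ge1$, any $C\in(0,\infty]$, and any real $N$ with $0\le N\le kC$. Problems [P4] and [P5] of CGNW are the cases $C=\infty$ and $C<\infty$, and their general version is the case $k=N$. An optimal solution exists because $F$ is continuous and the feasible set is nonempty and compact.

We use two observations. First, everyone waits for the first route, and $F$ is homogeneous:
\begin{equation}
F(n_1,\dots,n_k)=N\sqrt{n_1}+F(n_2,\dots,n_k),\qquad F(\lambda n)=\lambda^{3/2}F(n)\quad(\lambda\ge0).
\label{Eq:Split}
\end{equation}
Hence the \emph{tail} $(n_2,\dots,n_k)$ of an optimal solution is optimal for $k-1$ routes and $N-n_1$ individuals, under the same capacity.

Second, call route $i$ \emph{empty} if $n_i=0$ and \emph{full} if $n_i=C$, and call a solution \emph{packed} if its empty routes, if any, come last. The tail of a packed solution is packed. Moving empty routes to the end affects neither feasibility nor $F$, so it suffices to study packed optimal solutions. This also holds for uniqueness. If every packed optimal solution equals a vector $v$ with no empty route, then any optimal solution becomes $v$ when packed, so it has no empty route and already equals $v$.

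\section{Optimal Allocation Using Dynamic Programming}
\label{Sec:Soln}

We begin with solutions in which no route is full, which settles the uncapacitated problem. The capacitated problem then needs one further step.

\subsection{Uncapacitated AABRP}

\textbf{Candidate solution:} Let $\eta_1=1$. For $k\ge2$, let $\eta_k$ be the larger root of
\begin{equation}
\eta_k(1-\eta_k)=\frac{\eta_{k-1}}{(1+2\eta_{k-1})^2}.
\label{Eq:Eta}
\end{equation}
Since $(1+2t)^2\ge8t$, the right-hand side lies in $(0,1/8]$ at each step. Thus $\eta_k$ is well defined and $1/2<\eta_k<1$ for $k\ge2$. The candidate serves the share $\eta_k$ of those waiting whenever $k$ routes remain. Its proportions are
\[
p^1=(1),\qquad p^k=\bigl(\eta_k,\ (1-\eta_k)p^{k-1}\bigr)\in\mathbb{R}^k.
\]
The entries of $p^k$ are positive and sum to one. The first is the largest, as it exceeds $1/2$.

Let $c_k=(1+2\eta_k)/(3\sqrt{\eta_k})$, so that Equation~\eqref{Eq:Eta} reads
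\begin{equation}
3c_{k-1}\sqrt{\eta_k(1-\eta_k)}=1.
\label{Eq:Stat}
\end{equation}
Then $F(p^k)=c_k$. Indeed, $F(p^1)=1=c_1$, and by induction, \eqref{Eq:Split} and \eqref{Eq:Stat} give
\[
F(p^k)=\sqrt{\eta_k}+c_{k-1}(1-\eta_k)^{3/2}=\sqrt{\eta_k}+\frac{1-\eta_k}{3\sqrt{\eta_k}}=c_k.
\]

\textbf{Optimality:} The following lemma is the core of the argument.

\begin{lemma}
\label{Lem:Core}
For any $C\in(0,\infty]$, a packed optimal solution of \textbf{[P]} with no full route equals $Np^k$.
\end{lemma}

\begin{proof}
We use induction on $k$. The claim is immediate if $k=1$ or $N=0$. Otherwise, let $n$ be such a solution and put $x_0=n_1/N$. Since $n$ is packed, $x_0\in(0,1]$. The tail of $n$ is packed and optimal and has no full route, so it equals $(N-n_1)p^{k-1}$. Thus $n=v(x_0)$, where
\[
v(x)=N\bigl(x,\ (1-x)p^{k-1}\bigr),\qquad 0\le x\le1.
\]
By \eqref{Eq:Split}, $F(v(x))=N^{3/2}g(x)$ with $g(x)=\sqrt{x}+c_{k-1}(1-x)^{3/2}$. No route of $n$ is full, so $v(x)$ is feasible for all $x\in[0,1]$ near $x_0$. Hence $x_0$ is a local minimizer of $g$ on $[0,1]$. By \eqref{Eq:Stat}, for $0<x<1$,
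\[
2\sqrt{x}\,g'(x)=1-3c_{k-1}\sqrt{x(1-x)}=1-\sqrt{\frac{x(1-x)}{\eta_k(1-\eta_k)}}.
\]
So $g$ strictly increases on $[0,1-\eta_k]$, strictly decreases on $[1-\eta_k,\eta_k]$, and strictly increases on $[\eta_k,1]$. Its only local minimizer in $(0,1]$ is $\eta_k$. Therefore $n=v(\eta_k)=Np^k$.
\end{proof}

When $C=\infty$, no route can be full. Since $p^k$ has positive entries, we have proved the following.

\begin{proposition}
\label{Prop:Uncap}
For $C=\infty$ and $N>0$, the unique optimal solution of \textbf{[P]} is $n^*=Np^k$, and the optimal value is $c_kN^{3/2}$.
\end{proposition}

For two routes, Equation~\eqref{Eq:Eta} becomes $\eta_2(1-\eta_2)=1/9$. This gives $\eta_2=(3+\sqrt5)/6$, the golden ratio solution of CGNW. In general, $\eta_k=n_1^*/N$ is the share that they denote by $\eta_1^k$.

\begin{proposition}
\label{Prop:Limit}
The sequence $\eta_k$ is strictly decreasing and converges to $\sqrt3/2$.
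\end{proposition}

Appendix~\ref{Ap:Limit} gives the proof. This establishes the convergence asserted in Proposition~6 of CGNW and identifies the limit. It also gives $n_2^*/n_1^*=(1-\eta_k)\eta_{k-1}/\eta_k\to1-\sqrt3/2$, which explains their numerical observation that the two limits sum to one.

\textbf{Ratio form:} CGNW describe the solution through the ratios $\nu_i^k=n_i^*/n_{i+1}^*$. We translate Proposition~\ref{Prop:Uncap} into this form only to compare the two statements. Define
\[
H(s)=\left(\frac{3+s+\sqrt{(3+s)^2-4(1+s)}}{2}\right)^2,\qquad s\ge0.
\]

\begin{proposition}
\label{Prop:Ratio}
The solution in Proposition~\ref{Prop:Uncap} satisfies
\begin{equation}
n_1^*=\frac{N}{1+\sum_{i=1}^{k-1}\prod_{j=1}^{i}(1/\nu_j^k)},\qquad
n_i^*=n_1^*\prod_{j=1}^{i-1}\frac{1}{\nu_j^k},\quad i=2,\dots,k,
\label{Eq:Sizes}
\end{equation}
where, reading an empty sum as zero,
\begin{equation}
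\nu_{k-l}^k=H\left(\sum_{i=1}^{l-1}\prod_{j=1}^{i}\frac{1}{\nu_{k-l+j}^k}\right),\qquad l=1,\dots,k-1.
\label{Eq:Ratio}
\end{equation}
If the subscript $k-l+j$ in \eqref{Eq:Ratio} is replaced by $k-j$, the resulting allocation \eqref{Eq:Sizes} is unchanged for $k\le3$ and is not optimal for any $k\ge4$.
\end{proposition}

Appendix~\ref{Ap:Ratio} gives the proof. The version with subscript $k-j$ is the one printed in Equation~(26) and Proposition~5 of CGNW. Their Lemma~1, according to which the first share increases for $k\ge3$, rests on that version. By Proposition~\ref{Prop:Limit}, it does not hold for the optimal shares.

\subsection{Capacitated AABRP}

Now let $C<\infty$ and $0<N\le kC$, and let $n$ be a packed optimal solution. There are two cases.

If $\eta_kN\le C$, then $Np^k$ is feasible, because its largest entry is $\eta_kN$. Proposition~\ref{Prop:Uncap} then gives $n=Np^k$.

If $\eta_kN>C$, then $Np^k$ is infeasible, so by Lemma~\ref{Lem:Core} some route $i$ is full. Moving this route to the front delays each earlier route by $\sqrt C$ and advances its own $C$ passengers by $\sum_{j<i}\sqrt{n_j}$, with time measured in units of $\kappa$. The change in $F$ is
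\[
\sum_{j<i}\bigl(n_j\sqrt C-C\sqrt{n_j}\bigr)=\sum_{j<i}\sqrt{Cn_j}\,\bigl(\sqrt{n_j}-\sqrt C\bigr).
\]
No term is positive, and $n_1>0$ because $n$ is packed. If $n_1<C$, then $i>1$ and the term for $j=1$ is negative, contradicting optimality. Hence $n_1=C$.

It remains to count the full routes. Put $\tau_{-1}=0$ and
\[
\tau_j=j+\frac{1}{\eta_{k-j}},\qquad j=0,\dots,k-1.
\]
Since $j+1\le\tau_j<j+2$, these thresholds strictly increase, ending at $\tau_{k-1}=k$. So exactly one $m\in\{0,\dots,k-1\}$ satisfies $\tau_{m-1}<N/C\le\tau_m$. We apply the two cases to $n$ and its successive tails. After $j$ full routes, the second case occurs exactly when $\eta_{k-j}(N-jC)>C$, that is, when $N/C>\tau_j$. Thus the first $m$ routes are full and the others form $(N-mC)p^{k-m}$. None is empty, because $N/C>\tau_{m-1}\ge m$. This proves our last result.

\begin{proposition}
\label{Prop:Cap}
Let $C<\infty$ and $0<N\le kC$, and let $m$ satisfy $\tau_{m-1}<N/C\le\tau_m$. The unique optimal solution of \textbf{[P]} is
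\[
n^*=\bigl(\underbrace{C,\dots,C}_{m},\ (N-mC)\,p^{k-m}\bigr).
\]
\end{proposition}

The cases $m=0,\dots,k-1$ are the rows of Table~2 in Proposition~7 of CGNW, with the corrected constants. The statement also covers $N\le C$ and $N=kC$.

\section{Computational Comparison}
\label{Sec:Comp}

Table~\ref{Tab:Values} lists the values obtained from Equation~\eqref{Eq:Eta} beside those in Table~1 of CGNW. The numbers are illustrative and play no role in the proofs. In line with Proposition~\ref{Prop:Ratio}, the two sets agree for $k\le3$ and separate at $k=4$.

\begin{table}[ht]
\centering
\caption{Optimal and previously reported constants for the uncapacitated relaxation.}
\label{Tab:Values}
\begin{tabular}{@{}ccccc@{}}
\toprule
 & \multicolumn{2}{c}{Optimal} & \multicolumn{2}{c}{Reported by CGNW}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
$k$ & $n_1/N$ & $n_2/n_1$ & $n_1/N$ & $n_2/n_1$\\
\midrule
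2 & 0.872678 & 0.145898 & 0.872678 & 0.145898\\
3 & 0.866352 & 0.134624 & 0.866352 & 0.134624\\
4 & 0.866041 & 0.134007 & 0.866758 & 0.133180\\
5 & 0.866026 & 0.133976 & 0.866977 & 0.132989\\
6 & 0.866025 & 0.133975 & 0.867029 & 0.132964\\
10 & 0.866025 & 0.133975 & 0.867040 & 0.132960\\
\bottomrule
\end{tabular}
\end{table}

The differences are small, and the practical advice of CGNW is largely unaffected. Their integer heuristic assigns $\lceil\min\{C,0.867R\}\rceil$ individuals to the next route when $R$ remain. Proposition~\ref{Prop:Limit} suggests using $\sqrt3/2$ in place of $0.867$. For $N=15$ without a capacity limit, this changes the allocation from $(14,1)$ to $(13,2)$ and lowers $F$ from about $57.12$ to about $56.91$. We do not claim an improvement on every integer instance.

\section{Conclusions and Future Work}
\label{Sec:Conc}

The relaxed AABRP can be solved one route at a time. Homogeneity reduces each step to a function of one variable with a single positive local minimizer, and one exchange accounts for the capacity. This gives the unique optimal solution for every number of routes, corrects the earlier recursion, and identifies the limiting share as $\sqrt3/2$.

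The identities in \eqref{Eq:Split} have direct analogues when route durations grow as another power of the load, so such models are a natural next step. Another is to use the exact value $c_kN^{3/2}$, which is a lower bound for the integer problem, to obtain guarantees for rounding heuristics.

\appendix

\section{Proof of Proposition \ref{Prop:Limit}}
\label{Ap:Limit}

\begin{proof}
By \eqref{Eq:Eta}, $\eta_k=\psi(\eta_{k-1})$, where
\[
\psi(t)=\frac12+\sqrt{\frac14-\frac{1}{4+4t+1/t}}.
\]
On $[1/2,1]$, the function $4t+1/t$ is strictly increasing, and hence so is $\psi$. Since $\eta_2<\eta_1$, induction gives $\eta_{k+1}<\eta_k$ for all $k$. The sequence therefore has a limit $t\ge1/2$. Passing to the limit in \eqref{Eq:Eta} and dividing by $t$ gives $(1-t)(1+2t)^2=1$, that is, $3t=4t^3$. Thus $t=\sqrt3/2$.
\end{proof}

\section{Proof of Proposition \ref{Prop:Ratio}}
\label{Ap:Ratio}

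\begin{proof}
Equation~\eqref{Eq:Sizes} follows from the definition of the ratios and $\sum_i n_i^*=N$.

For \eqref{Eq:Ratio}, fix $l$, let $s$ be the argument of $H$, and write $u=\eta_{l+1}$. The last $l$ entries of $n^*$ are proportional to $p^l$, and the last $l+1$ are proportional to $p^{l+1}$. The products in $s$ telescope, so
\[
1+s=\frac{n_{k-l+1}^*+\dots+n_k^*}{n_{k-l+1}^*}=\frac1{\eta_l},
\qquad
\nu_{k-l}^k=\frac{u}{(1-u)\eta_l}=\frac{u^2(1+s)}{u(1-u)}.
\]
Equation~\eqref{Eq:Eta} now reads $u(1-u)=(1+s)/(3+s)^2$. Hence $z=(3+s)u$ is the larger root of $z^2-(3+s)z+(1+s)=0$, and $\nu_{k-l}^k=z^2=H(s)$.

Finally, consider the recursion with subscript $k-j$. It coincides with \eqref{Eq:Ratio} for $l=1$ and $l=2$, where both give $A=H(0)$ and $B=H(1/A)$, respectively. This settles $k\le3$. The radicand in $H$ equals $(1+s)^2+4$, so $H$ is strictly increasing and $B>A$. For $k\ge4$ and $l=3$, the altered recursion gives
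\[
H\left(\frac1A+\frac1{AB}\right)>H\left(\frac1B+\frac1{AB}\right)=\nu_{k-3}^k.
\]
Its allocation thus has a different ratio $n_{k-3}/n_{k-2}$ from $n^*$. By the uniqueness in Proposition~\ref{Prop:Uncap}, it is not optimal.
\end{proof}

\end{document}
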